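\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\sV}{\mathsf V}
\newcommand{\sD}{\mathsf D}
\newcommand{\sm}{\mathsf m}
\numberwithin{equation}{section}
\begin{document}

\title{\textbf{Third-order asymptotics of entanglement-assisted\\ classical communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of messages that can be sent through $n$ uses of a finite-dimensional quantum channel with entanglement assistance and a fixed error probability $\eps$. For every channel with positive dispersion $V_\eps$, we prove that the logarithm of this number is at most $nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+\frac12\log n+O(1)$. We also prove that position-based coding attains this bound if an optimal input satisfies an explicit nonsingularity condition. Both hypotheses hold for every channel with positive definite Choi operator and nonzero capacity, and for every nontrivial amplitude damping channel. The achievability proof rests on a one-shot theorem: the error probability of position-based coding exceeds the Matthews--Wehner bound for the same input by at most an absolute constant times an averaged increment of that bound. The one-shot theorem extends to multiple-access channels, with a constant that depends on the number of senders.
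\end{abstract}

\section{Introduction}

When entanglement is free, the classical capacity $C$ of a quantum channel is its largest mutual information \cite{BSST02}. At a finite blocklength $n$ and a fixed error probability $\eps$, one would like a finer description of the optimal number $M^*$ of messages. For most classical channels,
\begin{equation}\label{eq:goal}
\log M^*=nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+\tfrac12\log n+O(1),
\end{equation}
where $V_\eps$ is the dispersion and $\Phi$ is the standard normal distribution function. The upper bound holds whenever $V_\eps>0$ \cite{TT13}. The lower bound holds under a nonsingularity condition \cite{PPV10,Pol10}, which cannot be dropped \cite{AW14}.

For entanglement-assisted communication over quantum channels, Datta, Tomamichel, and Wilde showed that the first two terms of \eqref{eq:goal} are achievable \cite{DTW16}. Qi, Wang, and Wilde \cite{QWW17} used the position-based coding of \cite{AJW19} to prove the one-shot bound
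\begin{equation}\label{eq:qww}
\log M^*(\N,\eps)\ge\max_\theta I_H^{\eps-\eta}(R;B)_{\N(\theta)}-\log(4\eps/\eta^2),\qquad 0<\eta<\eps,
\end{equation}
in which $I_H$ is the hypothesis testing mutual information. They deduced from it the same two terms, with a remainder $O(\log n)$. Cheng later reduced the penalty in \eqref{eq:qww} to $\log(1/\eta)$ \cite{Che23}.

The matching converse is recent. Berta and Cheng proved it with remainder $o(\sqrt n)$ \cite{BC26}, and Fang and Song proved it with remainder $O(\log n)$ when $V_\eps>0$ \cite{FS26}. Fang and Song also treated zero dispersion, and they found the logarithmic term for irreducibly covariant channels whose Choi state commutes with the product of its marginals. Logarithmic terms have likewise been obtained for binary quantum hypothesis testing \cite{HT26} and for classical--quantum channels \cite{JS26}.

Two obstacles stand between these results and \eqref{eq:goal} for a quantum channel without symmetry. First, the slack $\eta$ must be of order $n^{-1/2}$, and then even the penalty $\log(1/\eta)$ cancels the whole term $\frac12\log n$. Second, a converse must cover inputs that are entangled across the channel uses. The usual comparison of such inputs with universal states costs a dimension-dependent multiple of $\log n$.

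In this paper we remove both obstacles. Theorem~\ref{thm:main} establishes the upper bound in \eqref{eq:goal} for every finite-dimensional quantum channel with $V_\eps>0$. It establishes equality if, in addition, some optimal input is nonsingular. This covers an open set of channels of full measure. For the lower bound we replace \eqref{eq:qww} by a one-shot bound with no slack parameter (Theorem~\ref{thm:oneshot}). For the upper bound we dominate the success probability by a linear function of the input, which we evaluate by Fourier analysis. Universal states enter only through exponentially small probabilities. We do not determine the logarithmic term when all optimal inputs are singular.

Section~\ref{sec:pre} fixes notation and states three lemmas. Section~\ref{sec:ea} contains the main theorem, followed by the one-shot analysis, the lower bound, and the upper bound. Section~\ref{sec:mac} extends the one-shot analysis to several senders, and Section~\ref{sec:end} lists open questions. Two proofs are given in appendices.

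\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} All systems are finite dimensional, and logarithms are natural. Functions of a positive semi-definite operator, including functions of its logarithm, are taken to vanish on its kernel. We write $X_\pm$ for the positive and negative parts of $X$, $\{X>0\}$ for a spectral projection, and $|X|^2=X^\dagger X$. The operator norm is $\|\cdot\|$, and $\langle X,Y\rangle=\Tr X^\dagger Y$. A \emph{test} is an operator $0\le T\le I$. Our Fourier convention is $f(y)=\int\hat f(t)e^{ity}dt$. The letter $c$ denotes positive constants that may change from line to line. These, and the constants in $\lesssim$ and $O(\cdot)$, do not depend on $n$.

\bigskip\textbf{Information density.} Let $\omega$ be a state, let $\tau>0$, and put $\psi=\omega^{1/2}$. The map
\[
\imath(X)=X\log\omega-(\log\tau)X
\]
is self-adjoint on the Hilbert space of operators. We also write $\imath$ for a random variable distributed according to its spectral measure in the unit vector $\psi$. This is the log-likelihood ratio of Nussbaum and Szko\l a \cite{NS09}. Its mean is the relative entropy $D=D(\omega\|\tau)$, and its variance is the relative entropy variance $V=V(\omega\|\tau)$. For tensor products it is a sum of independent variables. If $V>0$, the Berry--Esseen theorem gives, for the pair $(\omega^{\otimes n},\gamma\tau^{\otimes n})$,
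\begin{equation}\label{eq:be}
\Pr[\imath\le y]=\Phi\Big(\frac{y+\log\gamma-nD}{\sqrt{nV}}\Big)+O(n^{-1/2}),
\end{equation}
uniformly in $y$ and $\gamma>0$. In particular, every unit interval has probability $O(n^{-1/2})$.

For a bipartite state $\omega_{RB}$, we restrict $R$ and $B$ to the supports of the marginals and take $\tau=\omega_R\otimes\omega_B$. The mean and variance are then denoted by $I(R;B)_\omega$ and $V(R;B)_\omega$. We call $\omega_{RB}$ \emph{singular} if some operator $Y_B$ satisfies
\begin{equation}\label{eq:sing}
(\log\omega_{RB}-\log\omega_R)\,\omega_{RB}=Y_B\,\omega_{RB}.
\end{equation}
For a classical state, this says that $B$ determines the information density. A state with $V(R;B)_\omega=0$ is singular.

\bigskip\textbf{Binary testing.} We need a bound in each direction on $\Tr(\omega-X)_+=\max_T\Tr T(\omega-X)$.

\begin{lemma}\label{lem:bin}
Let $\omega=\psi\psi^\dagger$ be a state, with $\psi$ possibly rectangular, and let $X\ge0$. If the range of $w$ lies in the support of $X$, then
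\begin{equation}\label{eq:binup}
\Tr(\omega-X)_+\le\|\psi-w\|_2^2+\|X^{-1/2}w\psi^\dagger\|_2^2 .
\end{equation}
For all operators $G$ and $Z$ of matching sizes,
\begin{equation}\label{eq:binlow}
1-\Tr(\omega-X)_+\le\|\psi-ZG\|_2^2+\|G-ZG\|_2^2+3\|X^{1/2}Z\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\omega\le(\psi-w)(\psi-w)^\dagger+w\psi^\dagger+\psi w^\dagger$ and $w\psi^\dagger+\psi w^\dagger\le X+\psi w^\dagger X^{-1}w\psi^\dagger$. Together these give \eqref{eq:binup}.

Now let $Y=(\omega-X)_+$. Since $\omega\le X+Y$, Douglas's factorization \cite{Dou66} gives $\psi=X^{1/2}C_1+y$ with $y=Y^{1/2}C_2$ and $|C_1|^2+|C_2|^2\le I$. Therefore
\[
\|y\|_2^2+\|yC_1^\dagger\|_2^2\le\Tr YC_2(2-|C_2|^2)C_2^\dagger\le\Tr Y .
\]
Put $G'=ZG$ and $z=\|X^{1/2}Z\|_2$. Then
\begin{align*}
\|y\|_2^2&=1-\|\psi-G'\|_2^2+\|y-G'\|_2^2-2\Re\langle G',\psi-y\rangle,\\
|\langle G',\psi-y\rangle|&\le z\|GC_1^\dagger\|_2\le z\big(\|G-G'\|_2+\|G'-y\|_2+\|yC_1^\dagger\|_2\big).
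\end{align*}
Three applications of $2za\le z^2+a^2$ give \eqref{eq:binlow}.
\end{proof}

The choice $X=\tau$, $w=1_{(-\infty,0]}(\imath)\psi$ in \eqref{eq:binup} yields
\begin{equation}\label{eq:ns}
\Tr(\omega-\tau)_+\le\E\min\{1,e^{\imath}\}.
\end{equation}

\textbf{Narrow windows.} The next lemma is a vector-valued form of Esseen's classical smoothing argument.

\begin{lemma}\label{lem:win}
Let $v$ be a continuous function from $\mathbb R$ to a Hilbert space. Suppose that $|\langle v(t'),v(t)\rangle|\le ae^{-cn(t-t')^2}$ whenever $|t-t'|\le u_0$. Then every Schwartz function $k$ satisfies
\[
\Big\|\int\hat k(t)v(t)\,dt\Big\|^2\lesssim\frac a{\sqrt n}\int(1+y^2)^4\big(|k|^2+|k'|^2\big)dy,
\]
with a constant that depends only on $c$ and $u_0$.
\end{lemma}

\begin{proof}
Let $b(y)=y^{-2}\big(1-\frac{\sin(u_0y/2)}{u_0y/2}\big)$. This function is comparable to $(1+y^2)^{-1}$ and has bounded derivatives. Its transform $\hat b$ is bounded and supported in $[-u_0/2,u_0/2]$. Expanding the square gives $\|\int\hat b(t)v(s+t)dt\|^2\lesssim an^{-1/2}$ for all $s$. Write $k=k_1b$, so that $\hat k=\hat k_1*\hat b$. The claim follows from the triangle inequality and $\|\hat k_1\|_1^2\lesssim\int(|k_1|^2+|k_1'|^2)$.
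\end{proof}

\textbf{Functions of the information density.} We will approximate $f(\imath)\psi$ by $Z\psi$, where $Z$ is small when multiplied by $\tau^{1/2}$ on either side. The proof is in Appendix~\ref{app:tri}. It orders eigenspaces, as does Li's construction of tests \cite{Li14}.

\begin{lemma}\label{lem:tri}
Suppose that $V(\omega\|\tau)>0$ and $n\ge4$. Let $\psi$ and $\imath$ belong to the pair $(\omega^{\otimes n},\tau_\gamma)$, where $\tau_\gamma=\gamma\tau^{\otimes n}$. For every smooth, compactly supported $f$ there is an operator $Z_f$ such that
\begin{align}
\|Z_f\psi-f(\imath)\psi\|_2^2&\lesssim n^{-1/2}\int\big(|f'|^2+|f''|^2\big),\label{eq:tri1}\\
\|Z_f\tau_\gamma^{1/2}\|_2^2\le\|\tau_\gamma^{1/2}Z_f\|_2^2&\lesssim n^{-1/2}\sum_{k\in\mathbb Z}e^{-k}\max_{[k,k+1]}|f|^2.\label{eq:tri2}
\end{align}
The constants do not depend on $f$ or $\gamma$.
\end{lemma}

\section{Entanglement-assisted communication over a point-to-point channel}\label{sec:ea}

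An $(M,\eps)$ code for a channel $\N_{A\to B}$ consists of a shared state, $M$ encoding channels, and a decoding measurement, with average error probability at most $\eps$. Let $M^*(\N,\eps)$ be the largest such $M$.

An input state with purification $\theta_{RA}$ determines $\omega_{RB}=\N(\theta_{RA})$. The capacity $C$ is the maximum of $I(R;B)_\omega$. Let $V_-$ and $V_+$ be the smallest and largest values of $V(R;B)_\omega$ over capacity-achieving inputs; they are attained by continuity \cite{BC26}. Set $V_\eps=V_-$ for $\eps\le\frac12$ and $V_\eps=V_+$ for $\eps>\frac12$. We call an input \emph{optimal} if it achieves capacity with variance $V_\eps$, and \emph{nonsingular} if $\omega_{RB}$ is not singular.

\begin{theorem}\label{thm:main}
Let $\N$ be a finite-dimensional quantum channel, let $\eps\in(0,1)$, and suppose that $V_\eps>0$. Then
\begin{equation}\label{eq:main}
\log M^*(\N^{\otimes n},\eps)\le nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+\tfrac12\log n+O(1).
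\end{equation}
If some optimal input is nonsingular, then \eqref{eq:main} holds with equality, and position-based coding with independent copies of that input attains it.
\end{theorem}

\begin{corollary}
Equality holds in \eqref{eq:main}, for all $\eps\in(0,1)$, for every channel with positive definite Choi operator and $C>0$. It also holds for the amplitude damping channel with damping parameter $g\in(0,1)$.
\end{corollary}

\begin{proof}
It suffices to show that all capacity-achieving inputs are nonsingular, since this also gives $V_->0$. In the first case $\omega_{RB}$ is invertible. Then \eqref{eq:sing} would make it a product state, contrary to $C>0$.

For amplitude damping, $\N^\dagger$ is invertible, so Lemma~\ref{lem:struct} below applies with a single block. The capacity-achieving input is therefore unique and invertible. By phase covariance it is $\operatorname{diag}(1-p,p)$. The state $\omega_{RB}$ has eigenvectors $\sqrt{1-p}\,|00\rangle+\sqrt{p(1-g)}\,|11\rangle$ and $|10\rangle$, with eigenvalues $1-pg$ and $pg$. Condition \eqref{eq:sing} would make $|0\rangle$ an eigenvector of $Y_B$ both with eigenvalue $\log\frac{1-pg}{1-p}>0$ and with eigenvalue $\log g<0$.
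\end{proof}

Nonsingularity cannot be omitted from the second claim of the theorem: for the quantum erasure channel, the logarithmic term vanishes \cite[Theorem~10.1]{FS26}.

\subsection{One-shot analysis of position-based coding}\label{sec:one}

\textbf{Encoding and decoding.} The parties share $M$ copies of $\theta_{RA}$, and message $m$ is sent by feeding $A_m$ into the channel \cite{AJW19}. The receiver then holds $\omega_{R_mB}\otimes\omega_R^{\otimes(M-1)}$ and applies an optimal measurement. Let $p_e(M)$ be its error probability. By symmetry, the measurement can be chosen to have the same error for every message.

\bigskip\textbf{Error analysis.} Write $\mathsf E(T)=\Tr_R[\omega_RT]$. For $X_{RB}\ge0$ and $L>0$, define
\[
e_X(L)=\min\{\Tr(I-T)X:\ 0\le T\le I,\ \mathsf E(T)\le I/L\},\qquad e(L)=e_\omega(L).
\]
The converse of Matthews and Wehner \cite{MW14} states that an $(M,\eps)$ code exists only if $e(M)\le\eps$ for some input. By the minimax theorem,
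\begin{equation}\label{eq:dual}
1-e(L)=\min_{\sigma_B\ge0}\big\{\Tr\sigma/L+\Tr(\omega-\omega_R\otimes\sigma)_+\big\}.
\end{equation}

\begin{theorem}\label{thm:oneshot}
For every channel, every input, and every $M$,
\begin{equation}\label{eq:oneshot}
0\le p_e(M)-e(M)\le24\int_1^\infty\big[e(tM)-e(M)\big]\frac{dt}{t^2}.
\end{equation}
\end{theorem}

For classical states, the upper bound with constant one is the random-coding union bound of \cite{PPV10}, in the form found by Elkayam and Feder \cite{EF14}. For our purposes it is essential that the constant multiplies only increments of $e$. The first part of the proof is related to the pairwise bounds for multiple hypothesis testing in \cite{CL26}.

\begin{proof}
\emph{A bound for multiple hypotheses.} Let $X^1,\dots,X^M\ge0$. The largest value of $\sum_m\Tr\Lambda^mX^m$ over measurements equals the infimum of $\Tr Y$ over $Y>0$ with $Y\ge X^m$ for all $m$ \cite{YKL75}. Fix such a $Y$ and a number $s>0$. Put
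\[
T_m=(1-s/X^m)_+,\qquad S=\sum_mT_m,\qquad S'=\min\{S,1\}.
\]
Since $Y\ge X^m$, we have $s\Tr T_mY^{-1}\le s\Tr T_m(X^m)^{-1}=\Tr(T_m-T_m^2)$. Hence
\[
\Tr(1-s/Y)_+^2\ge2\Tr S'(1-s/Y)-\Tr S'^2\ge2\sum_m\Tr T_m^2-\Tr h(S),
\]
where $h(y)=y^2$ on $[0,1]$ and $h(y)=2y-1$ for $y>1$.

The block matrix $\mathsf G=(T_m^{1/2}T_{m'}^{1/2})_{m,m'}$ has the same nonzero spectrum as $S$. Split its off-diagonal part as $\mathsf G_1+\mathsf G_2$, with both terms Hermitian and with zero diagonal blocks. With $\mathsf G'=\min\{\mathsf G,1\}$,
\[
\Tr h(S)=2\Tr\mathsf G\mathsf G'-\Tr\mathsf G'^2\le2\|\mathsf G_1\|_1+\sum_m\Tr T_m^2+\|\mathsf G_2\|_2^2 .
\]
Integrating over $s$ and using $3\int_0^\infty(1-s/y)_+^2ds=y$, we obtain
\begin{equation}\label{eq:multi}
\sum_m\Tr X^m-\max_\Lambda\sum_m\Tr\Lambda^mX^m\le3\int_0^\infty\big(2\|\mathsf G_1\|_1+\|\mathsf G_2\|_2^2\big)ds.
\end{equation}
Given a projection $Q=Q(s)$, let $\mathsf G_1$ have the off-diagonal blocks $T_m^{1/2}QT_{m'}^{1/2}$. It is a positive matrix minus its block diagonal. Thus
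\[
\|\mathsf G_1\|_1\le2\sum_m\Tr T_mQ,\qquad\|\mathsf G_2\|_2^2=\sum_{m\ne m'}\Tr T_mQ^\perp T_{m'}Q^\perp .
\]

\emph{Position-based hypotheses.} Let $X_{RB}\ge0$ and $X^m=X_{R_mB}\otimes\omega_R^{\otimes(M-1)}$. Write $\omega_R=\sum_rp_r|r\rangle\langle r|$, and let $p_{\mathbf r}=p_{r_1}\cdots p_{r_M}$. Define $T(s)=(1-s/X)_+$ and
\[
G(u)=\sum_rp_r\langle r|T(up_r)|r\rangle,\qquad P(u)=\{MG(u)>4\},\qquad Q(s)=\sum_{\mathbf r}|\mathbf r\rangle\langle\mathbf r|\otimes P(s/p_{\mathbf r}).
\]
The operator $T_m$ is diagonal on every reference system except $R_m$. So only its blocks $\langle r_m|T(sp_{r_m}/p_{\mathbf r})|r_m\rangle$ contribute to the two traces above. Substituting $s=up_{\mathbf r}$ and summing over $\mathbf r$ gives
\[
\int\Tr T_mQ\,ds=\int\Tr GP\,du,\qquad\int\Tr T_mQ^\perp T_{m'}Q^\perp ds=\int\Tr G^2P^\perp du .
\]
Let $p_X$ be the left side of \eqref{eq:multi} divided by $M$. Then
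\[
p_X\le3\int\Tr G\min\{4,MG\}\,du=12\int_1^\infty a(tM)\frac{dt}{t^2},\qquad a(L):=\int\Tr G\,\{G>4/L\}\,du .
\]
To bound $a(L)$, let $\Pi(s)=\sum_r|r\rangle\langle r|\otimes\{G(s/p_r)>4/L\}$. Then $a(L)=\int\|\Pi(s)T(s)^{1/2}\|_2^2ds$, which is finite. If $\Lambda$ is optimal for $e_X(L)$, then
\begin{align*}
\int\|\Pi\Lambda T^{1/2}\|_2^2\,ds&\le\int\Tr\Pi\Lambda\,ds=\int\Tr\{G>4/L\}\mathsf E(\Lambda)\,du\le a(L)/4,\\
\int\|(I-\Lambda)T^{1/2}\|_2^2\,ds&\le\tfrac12\Tr(I-\Lambda)X=e_X(L)/2 .
\end{align*}
The triangle inequality gives $a(L)\le2e_X(L)$. Consequently
\begin{equation}\label{eq:rcu}
p_X\le24\int_1^\infty e_X(tM)\frac{dt}{t^2}.
\end{equation}

\emph{Passing to increments.} A measurement $\{\Lambda^m\}$ defines a test $\bar\Lambda$ on $RB$ through the identity $\Tr\bar\Lambda X=\frac1M\sum_m\Tr\Lambda^mX^m$. It satisfies $\mathsf E(\bar\Lambda)=I/M$, which proves $p_e(M)\ge e(M)$.

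Let $\sigma$ be optimal in \eqref{eq:dual} for $L=M$. Put $\tau=\omega_R\otimes\sigma$, $\Delta=\omega-\tau$, and $b=\Tr\sigma/M$, so that $1-e(M)=b+\Tr\Delta_+$. If $T$ is optimal for $e(tM)$, then
\begin{equation}\label{eq:stat}
e_{\Delta_+}(tM)\le\Tr(I-T)\Delta_+\le\Tr\Delta_+-\Tr T\Delta\le e(tM)-e(M)-b(1-1/t).
\end{equation}
For $t=1$ this forces $T\ge P_+:=\{\Delta>0\}$, and so $\Tr P_+\tau\le b$. Moreover,
\[
\Delta_-\le P_+^\perp\tau P_+^\perp\le2\tau+2P_+\tau P_+ .
\]
Since $\omega=\Delta_+-\Delta_-+\tau$, every measurement satisfies $\Tr\bar\Lambda\omega\ge\Tr\bar\Lambda\Delta_+-3b$.

Use the measurement that is optimal for $X=\Delta_+$, and let $\mathcal I$ be the integral in \eqref{eq:oneshot}. By \eqref{eq:rcu} and \eqref{eq:stat},
\[
1-p_e(M)\ge1-e(M)-4b-24(\mathcal I-b/2)\ge1-e(M)-24\mathcal I.\qedhere
\]
\end{proof}

\subsection{Lower bound on the third-order coding rate}

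We now evaluate $e$ on tensor powers.

\begin{proposition}\label{prop:iid}
Let $\omega_{RB}$ be nonsingular. Uniformly in $L>0$,
\begin{equation}\label{eq:iid}
e_{\omega^{\otimes n}}(L)=\Phi\Big(\frac{\log L-\frac12\log n-nI(R;B)_\omega}{\sqrt{nV(R;B)_\omega}}\Big)+O(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi$ and $\imath$ belong to $(\omega^{\otimes n},\tau_\gamma)$, where $\tau_\gamma=\gamma(\omega_R\otimes\omega_B)^{\otimes n}$. All estimates below are uniform in $\gamma$. The inequality ``$\ge$'' follows from \eqref{eq:dual}, \eqref{eq:ns}, and \eqref{eq:be} with $\gamma=L/\sqrt n$. For the other inequality we construct $G$ and $Z$ for use in \eqref{eq:binlow}.

\emph{Conditioning on the output.} Let $F$ be a projection on $B^n$, and let $v(t)=Fe^{it\imath}\psi$. With $u=t-t'$,
\[
\langle v(t'),v(t)\rangle=\big\langle F'\psi,(\omega_R^{-iu}\omega^{1/2+iu})^{\otimes n}\big\rangle,\qquad F'=(\omega_B^{it})^{\otimes n}F(\omega_B^{-it'})^{\otimes n}.
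\]
At $u=0$, the unit vector $\omega_R^{-iu}\omega^{1/2+iu}$ lies in the subspace $\{Y_B\omega^{1/2}\}$. By nonsingularity its derivative does not. Its projection onto this subspace therefore has norm at most $e^{-cu^2}$ for small $u$. The vector $F'\psi$ lies in the $n$th tensor power of the subspace. So there is a $u_0>0$ such that
\begin{equation}\label{eq:cond}
|\langle v(t'),v(t)\rangle|\le(\Tr F\omega_B^{\otimes n})^{1/2}e^{-cnu^2}\qquad(|u|\le u_0).
\end{equation}

\emph{Construction.} Fix a smooth nondecreasing $g$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The functions $d_j(y)=g(2^{-j}y)-g(2^{-j-1}y)$, for $j\ge0$, sum to $g$, and $d_j$ is supported in $[2^j,2^{j+2}]$. Lemma~\ref{lem:tri} gives operators $Z_j$ with
\begin{equation}\label{eq:zj}
\|Z_j\psi-d_j(\imath)\psi\|_2^2\lesssim\frac{2^{-j}}{\sqrt n},\qquad\|Z_j\tau_\gamma^{1/2}\|_2^2\le\|\tau_\gamma^{1/2}Z_j\|_2^2\lesssim\frac{e^{-2^j}}{\sqrt n}.
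\end{equation}
Define
\[
F_j=\Big\{\mathsf E(Z_jZ_j^\dagger)>\frac{e^{-2^{j-1}}}{\gamma\sqrt n}\Big\},\qquad Z=\sum_jF_j^\perp Z_j,\qquad G=g(\imath)\psi,\qquad W=\psi-G.
\]
Markov's inequality gives $\Tr F_j\omega_B^{\otimes n}\lesssim e^{-2^{j-1}}$. By the triangle inequality, there is an absolute constant $c_1$ such that
\begin{equation}\label{eq:zsmall}
\|(\omega_R^{\otimes n}\otimes\sigma)^{1/2}Z\|_2^2\le\frac{c_1\Tr\sigma}{\gamma\sqrt n}\qquad\text{for all }\sigma\ge0 .
\end{equation}

Let $\tau_\gamma=\sum_le^{y_l}q_l$ be the spectral decomposition, and put $\Gamma_f=\sum_lq_lf(\log\omega^{\otimes n}-y_l)$. Then $G=\Gamma_g\psi$ and $W=\tau_\gamma^{1/2}\Gamma_k$, where $k(y)=e^{y/2}(1-g(y))$. Fourier inversion gives $\|\Gamma_k\|\le\|\hat k\|_1$.

\emph{The term $\|G-ZG\|_2$.} We have
\[
ZG-G=\sum_j\big[F_j^\perp(Z_j\psi-d_j(\imath)\psi)-F_j^\perp Z_j\tau_\gamma^{1/2}\Gamma_k-F_jd_j(\imath)\psi\big].
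\]
The first two terms are controlled by \eqref{eq:zj}. By \eqref{eq:cond} and Lemma~\ref{lem:win}, the third has squared norm $O(n^{-1/2}2^{9j}e^{-2^{j-2}})$. Summing the norms gives $\|G-ZG\|_2^2\lesssim n^{-1/2}$.

\emph{The term $\|\psi-ZG\|_2$.} Expanding the square,
\begin{equation}\label{eq:expand}
\|\psi-ZG\|_2^2=1-\|G\|_2^2+\|G-ZG\|_2^2-2\Re\langle W,ZG\rangle .
\end{equation}
Here $1-\|G\|_2^2\le\Pr[\imath\le2]$ and $|\langle W,ZG\rangle|\le\|\tau_\gamma^{1/2}Z\|_2\|G\Gamma_k^\dagger\|_2$.

To bound the last factor, write $k=k_1k_2$ with $k_1(y)=(1+y^2)^{-1}$. Fix $l'$ and put $h_l(y)=g(y-y_l)k_1(y-y_{l'})$. Then
\[
\Gamma_gk_1(\log\omega^{\otimes n}-y_{l'})=\int\Big(\sum_lh_l'(y)q_l\Big)\{\omega^{\otimes n}>e^y\}\,dy
\]
has operator norm at most $\int\max_l|h_l'|=O(1)$. It follows that
\[
\|G\Gamma_k^\dagger\|_2^2\lesssim\sum_{l'}\|k_2(\log\omega^{\otimes n}-y_{l'})\psi q_{l'}\|_2^2=\E\,k_2(\imath)^2\lesssim n^{-1/2}.
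\]
By \eqref{eq:zsmall}, the cross term in \eqref{eq:expand} is therefore $O(n^{-1/2})$.

Now \eqref{eq:binlow} gives, for every $\sigma\ge0$,
\[
1-\Tr(\omega^{\otimes n}-\omega_R^{\otimes n}\otimes\sigma)_+\le\Pr[\imath\le2]+O(n^{-1/2})+\frac{3c_1\Tr\sigma}{\gamma\sqrt n}.
\]
Take $\gamma=3c_1L/\sqrt n$ and apply \eqref{eq:dual} and \eqref{eq:be}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Use $n$ copies of a nonsingular optimal input. By \eqref{eq:iid}, $e(tM)-e(M)\lesssim(1+\log t)/\sqrt n$ for $t\ge1$. Theorem~\ref{thm:oneshot} then shows that $p_e(M)$ also obeys \eqref{eq:iid}, with $L=M$. Hence $p_e(M)\le\eps$ whenever $\log M$ lies below $nC+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+\frac12\log n$ by a sufficiently large constant.
\end{proof}

\subsection{Upper bound on the third-order coding rate}

\textbf{Capacity-achieving inputs.} Restrict $B$ to the support of $\N(I)$. Decompose $A=\bigoplus_xA_x$ along minimal projections of the commutant of the range of $\N^\dagger$. The channel ignores the off-diagonal blocks of its input. Let $U_x:A_x\to BE_x$ be a minimal Stinespring isometry of its restriction to $A_x$. Put $E=\bigoplus_xE_x$ and $U=\bigoplus_xU_x$, and let $\N^c$ be the complementary channel. The blocks have the following property.
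\begin{itemize}
\item[(Irr)] If $S$ is any Stinespring isometry of the restriction to $A_x$, and $Y_ES=SY_A$ with $Y_E$ Hermitian on the environment, then $Y_A$ is a scalar.
\end{itemize}
Indeed, $Y_A=S^\dagger Y_ES$ is Hermitian and commutes with every $S^\dagger Z_BS$.

Let $\xi=\bigoplus_x\xi_x$, where each $\xi_x$ is an invertible state, and let $\sigma$ be an invertible state on $B$. Define
\[
\xi_E=\N^c(\xi),\qquad\sH=\log\xi,\qquad\sK=\log\xi_E-\log\sigma,\qquad\sm=U^\dagger\sK U-\sH .
\]
Let $\omega_x$ be the output state for the canonical purification of $\xi_x$, and let $\tau_x=\xi_x^{\mathsf T}\otimes\sigma$.

\begin{lemma}\label{lem:struct}
There are a point $(\xi^*,\sigma^*)$ and numbers $\eta_x\ge0$ with the following properties.
\begin{enumerate}
\item At this point $\sm=C-\eta$, where $\eta=\bigoplus_x\eta_xI_x$. The values of $\sV:=|(I-UU^\dagger)\sK U|^2$ and $V_x:=V(\omega_x\|\tau_x)$ at this point satisfy $V_x=\Tr\xi_x^*\sV$.
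\item Let $\mathcal P=\{p\ge0:\sum_xp_x\N(\xi_x^*)=\sigma^*,\ \sum_xp_x\eta_x=0\}$. The diagonal blocks of any capacity-achieving input are $p_x\xi_x^*$ for some $p\in\mathcal P$. Conversely, for $p\in\mathcal P$ the input $\bigoplus_xp_x\xi_x^*$ achieves capacity with variance $\sum_xp_xV_x$.
\item Let $Y_B$ and a block-diagonal $\sD_A$ be Hermitian, with $\Tr\sigma^*Y=0$ and $\Tr\xi_x^*\sD=\Tr\N(\xi_x^*)Y$ for all $x$. Then $\sm=C-\eta+t\sD+O(t^2)$ along some smooth curve through $(\xi^*,\sigma^*)$.
\end{enumerate}
\end{lemma}

The $A_x$ are the irreducible input blocks of Fang and Song, who also analyze the capacity-achieving inputs \cite{FS26}. We claim no novelty for the lemma, and prove it in Appendix~\ref{app:struct} for completeness.

\bigskip\textbf{The best input is typical.} Fix $\gamma>0$. For a vector $\Psi$ on $R^nA^n$, not necessarily normalized, define
\[
F(\Psi)=\max_{0\le T\le I}\Big\{\|T^{1/2}U^{\otimes n}\Psi\|^2-\gamma\big\|\Tr_{R^n}[\Psi_{R^n}T]\big\|\Big\},
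\]
where $T$ acts on $R^nB^n$. Let $\rho=\Psi_{A^n}$, and let $J$ be the Choi operator. Then $F$ is the maximum of $\Tr J^{\otimes n}\tilde T-\gamma\|\Tr_{R^n}\tilde T\|$ over $0\le\tilde T\le\rho^{\mathsf T}\otimes I$. It is thus a concave, homogeneous function of $\rho$.

From now on, $\rho$ is a state that maximizes $F$. Averaging over permutations and over blockwise phases, we take it to be permutation invariant and block diagonal in $x^n$. By the Matthews--Wehner converse, every $(M,\eps)$ code for $\N^{\otimes n}$ satisfies
\begin{equation}\label{eq:mw}
1-\eps\le F(\rho)+\gamma/M .
\end{equation}
For a single-site operator $Y$, write $\av Y=\frac1n\sum_iY_i$. The next proof uses the symmetric-subspace technique of \cite{CKR09}.

\begin{lemma}\label{lem:typ}
Suppose that $\log\gamma=nC+o(n)$ and $F(\rho)\ge1/n$. For every $\delta>0$ there is a $c>0$ such that, for large $n$,
\[
\Tr\rho\,\{\av Y\ge\delta\}\le e^{-cn}
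\]
for all Hermitian $Y$ with $\|Y\|\le1$ whose expectation is at most zero in every capacity-achieving input.
\end{lemma}

\begin{proof}
By compactness there is a $\delta'>0$, independent of $Y$, such that $\Tr\phi_AY>\delta/2$ implies that the input $\phi$ has mutual information at most $C-4\delta'$. Let $\Psi$ be a purification of $\rho$ in the symmetric subspace, whose dimension $d$ is polynomial in $n$. Let $T$ be optimal for $\Psi$. Since $F\ge0$, we have $\|\Tr_{R^n}[\Psi_{R^n}T]\|\le1/\gamma$. Put $\Psi'=\{\av Y\ge\delta\}\Psi$.

Let $\Omega=\int\phi_R^{\otimes n}d\phi$, where $\phi$ is uniform on the unit vectors of $RA$. This state commutes with $\Psi_{R^n}$ by Schur--Weyl duality, and $\phi_R^{\otimes n}\le d\,\Omega$. The projection $P=\{\Psi_{R^n}\ge e^{-n\delta'}\Omega\}$ satisfies $\|P^\perp\Psi'\|^2\le e^{-n\delta'}$. Since $\Psi'=d\int\langle\phi^{\otimes n}|\Psi'\rangle\phi^{\otimes n}d\phi$,
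\[
\|T^{1/2}PU^{\otimes n}\Psi'\|\le d\max_\phi|\langle\phi^{\otimes n}|\Psi'\rangle|\,\|T^{1/2}P(U\phi)^{\otimes n}\|.
\]
If $\Tr\phi_AY\le\delta/2$, the first factor is exponentially small by Hoeffding's inequality.

Otherwise let $\tau=\phi_R\otimes\N(\phi_A)$, and note that $\Tr PTP\tau^{\otimes n}\le de^{n\delta'}/\gamma$. Apply \eqref{eq:ns} to the pair $(\N(\phi)^{\otimes n},e^{n(C-3\delta')}\tau^{\otimes n})$. The square of the second factor is then at most
\[
de^{n(C-2\delta')}/\gamma+\E\min\{1,e^\imath\}.
\]
Here $\imath$ has mean at most $-n\delta'$. The single-copy information density $\imath_1$ is a signed sum of the logarithms of three eigenvalues, one each of $\N(\phi)$ and of its two marginals. The inverse of each has expectation at most the dimension. By H\"older's inequality, $\E e^{|\imath_1|/3}$ is bounded uniformly in $\phi$. The Chernoff bound therefore makes the last display exponentially small, uniformly in $\phi$.

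We conclude that $\|T^{1/2}U^{\otimes n}\Psi'\|\le e^{-cn}$. The marginal of $\Psi-\Psi'$ on $R^n$ is at most $\Psi_{R^n}$. By homogeneity and maximality,
\[
F(\Psi)\le F(\Psi-\Psi')+3e^{-cn}\le(1-\|\Psi'\|^2)F(\Psi)+3e^{-cn}.
\]
Thus $\|\Psi'\|^2\le3ne^{-cn}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put
\[
V=V_\eps,\qquad\beta=-\Phi^{-1}(\eps),\qquad\log\gamma=nC-\beta\sqrt{nV}+\kappa,
\]
where $\kappa>0$ is a constant. We will show that, for $n$ large enough depending on $\kappa$,
\begin{equation}\label{eq:target}
F(\rho)\le1-\eps-c\kappa/\sqrt n+O(n^{-1/2}),
\end{equation}
with constants independent of $\kappa$. For large $\kappa$, \eqref{eq:mw} then gives $M\le\gamma\sqrt n$, which is \eqref{eq:main}. We may assume $F(\rho)\ge1/n$.

\medskip\textbf{Step 1: The reference point.} By Lemma~\ref{lem:struct}, $\beta(\sum_xp_xV_x-V)\ge0$ on $\mathcal P$. Linear programming duality gives a real $\lambda$ and a Hermitian $Y_B$ with $\Tr\sigma^*Y=0$ such that
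\[
\beta(V_x-V-y_x-\lambda\eta_x)\ge0\quad\text{for all }x,\qquad y_x:=\Tr\N(\xi_x^*)Y .
\]
For block-diagonal $X$, write $\overline X=\bigoplus_x(\Tr\xi_x^*X)I_x$. Define $\sD=\sV-\overline\sV+\bigoplus_xy_xI_x$ and $\sD'=\sD+\lambda\eta$. The operators $\eta,\sV,\overline\sV,\sD,\sD'$ commute, and
\begin{equation}\label{eq:lp}
\beta(\sV-V-\sD')\ge0 .
\end{equation}
Both $\sD'$ and $\sV-\overline\sV$ have mean zero in every capacity-achieving input. By Lemma~\ref{lem:typ}, for each $\delta>0$ a joint measurement in the state $\rho$ gives
\begin{equation}\label{eq:good}
|\av\sD'|\le\delta,\qquad|\av\sV-\av\overline\sV|\le\delta,
\end{equation}
except with exponentially small probability.

Let $\zeta$ be a real constant, to be chosen in Step~6. Using Lemma~\ref{lem:struct}, fix $(\xi,\sigma)$ within $O(n^{-1/2})$ of $(\xi^*,\sigma^*)$ such that
\begin{equation}\label{eq:m}
\sm=C-\eta+\zeta\sD/\sqrt n+O(1/n).
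\end{equation}
From now on, $\sH$, $\sK$, $\sm$, and $\xi_E$ refer to this point.

\medskip\textbf{Step 2: Decay of product operators.} Fix $v_0\in(0,V/2]$, to be specified in Step~7. Write $\rho=\rho_0+\rho_1$, where $\rho_1$ is the part on the sequences $x^n$ with $\av\overline\sV\ge v_0$. For block-diagonal $X\ge0$, put $\ell(X)=\min_{x:V_x>0}\|X_x\|$. We claim that, for $s\ge0$,
\begin{equation}\label{eq:dec}
|\chi_i|^2\le1+s-X\ \text{ for all }i\quad\Longrightarrow\quad\Big|\Tr\rho_1\bigotimes_{i=1}^n\chi_i\Big|^2\le2e^{ns-cn\min\{1,\ell(X)\}}.
\end{equation}
By the Cauchy--Schwarz inequality, the left side is at most $e^{ns}\Tr\rho_1e^{-n\av X}$. Assume $\ell(X)>0$, and let $X'=\bigoplus_{V_x>0}X_x/\|X_x\|$. This operator commutes with $X$, and $X\ge\ell(X)X'$. On the support of $\rho_1$, a fixed positive fraction of the sites have $V_x>0$. Since the $\xi_x^*$ are invertible, $\av\overline{X'}\ge2c$ there, with $c$ independent of $X$. Lemma~\ref{lem:typ}, applied to $\overline{X'}-X'$, shows that $\av X'\ge c$ except with exponentially small probability. This proves \eqref{eq:dec}.

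\medskip\textbf{Step 3: A bound that is linear in the input.} Let $W:A^n\to B^nE^n$ be any operator. Regard $U^{\otimes n}\Psi$ and $W\Psi$ as matrices with rows indexed by $R^nB^n$ and columns by $E^n$. Apply \eqref{eq:binup} to them with $X=\gamma\Psi_{R^n}\otimes\sigma^{\otimes n}$. This gives
\begin{equation}\label{eq:lin}
F(\rho)\le\Tr\rho\,|U^{\otimes n}-W|^2+\gamma^{-1}\Tr W^\dagger\big[(\sigma^{-1})^{\otimes n}\otimes(\N^c)^{\otimes n}(\rho)\big]W .
\end{equation}
Our choices of $W$ map each $A_{x^n}$ into $B^nE_{x^n}$. Both terms are then sums over $x^n$, so we may choose $W$ separately for $\rho_0$ and $\rho_1$.

Define a self-adjoint map on operators by $\mathcal L(X)=n(\av\sK)X-nX\av\sH-(\log\gamma)X$. For real $\nu$, let
\[
W_\nu=\Phi(\nu-\mathcal L)(U^{\otimes n}).
\]
Denote the two terms of \eqref{eq:lin}, evaluated on $\rho_i$ with $W=W_\nu$, by $a_\nu(\rho_i)$ and $b_\nu(\rho_i)$.

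\medskip\textbf{Step 4: The second term.} Let $k(y)=e^{y/2}\Phi(-y)$ and
\[
v(t)=\big[(\N^c)^{\otimes n}(\rho_i)\big]^{1/2}(\xi_E^{-1/2})^{\otimes n}\,e^{it\mathcal L}(U^{\otimes n})\,(\xi^{1/2})^{\otimes n}.
\]
The definition of $\mathcal L$ gives $b_\nu(\rho_i)=e^\nu\|\int\hat k(t)e^{-it\nu}v(t)dt\|_2^2$. With $u=t-t'$, we have $\langle v(t'),v(t)\rangle=\gamma^{-iu}\Tr\rho_i\Xi^{\otimes n}$, where
\[
\Xi=U^\dagger\xi_E^{it-1/2}\Tr_B\big[\sigma^{-iu}U\xi^{1-iu}U^\dagger\big]\xi_E^{-it'-1/2}U .
\]
This operator is block diagonal. Let $\sum_j\sqrt{\lambda_j}|e_j\rangle_{RB}|j\rangle_{E_x}$ be a Schmidt decomposition of the purification of $\omega_x$ given by $U_x$. Let $\Theta$ be the isometry that sends $|j\rangle$ to the complex conjugate of $|e_j\rangle$, in a fresh copy of $RB$. The partial trace above has matrix elements $\sqrt{\lambda_j\lambda_{j'}}\langle e_{j'}|\tau_x^{-iu}|e_j\rangle$. Therefore
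\[
\Xi_x=S^\dagger(\tau_x^{\mathsf T})^{-iu}(\omega_x^{\mathsf T})^{iu}S,\qquad S=\Theta\,\xi_E^{-it}U_x .
\]
So $\Xi$ is a contraction, and $|\Xi|^2=I-u^2\mathsf N+O(|u|^3)$ with
\[
\mathsf N_x=\big|(I-SS^\dagger)(\log\omega_x-\log\tau_x)^{\mathsf T}S\big|^2 .
\]

The operator $S$ is a Stinespring isometry whose environment state on input $\xi_x$ is $\omega_x^{\mathsf T}$. By (Irr), $\mathsf N_x=0$ would imply $V(\omega_x\|\tau_x)=0$. The same is true if $\xi_E^{-it}$ is replaced by any unitary on $E_x$ that commutes with $\xi_E$. By compactness, $\ell(\mathsf N)\ge c$ for all $t$ and all $(\xi,\sigma)$ near $(\xi^*,\sigma^*)$.

For $i=1$, \eqref{eq:dec} now gives $|\langle v(t'),v(t)\rangle|\lesssim e^{-cnu^2}$ for small $u$, and Lemma~\ref{lem:win} applies. For $i=0$ we use only $\|v(t)\|_2^2=\Tr\rho_0$. Thus
\begin{equation}\label{eq:b}
b_\nu(\rho_1)\lesssim e^\nu/\sqrt n,\qquad b_\nu(\rho_0)\lesssim e^\nu\Tr\rho_0 .
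\end{equation}

\textbf{Step 5: The first term on $\rho_1$.} We choose $\nu$ at random, in a way that removes lattice effects. Let
\[
d_x(u)=\|(I-U_xU_x^\dagger)e^{iu\sK}U_x\|=\|e^{iu\sK}U_xU_x^\dagger e^{-iu\sK}-U_xU_x^\dagger\| .
\]
This function is even and subadditive. If $V_x>0$, then $d_x(u)\ge c|u|$ for $|u|\le u_0$, where $u_0$ is a small constant. For such $x$ and for $j\ge1$, let $u_{x,j}$ minimize $d_x$ on $[ju_0,(j+1)u_0]$. Then $c|u-u_{x,j}|\le2d_x(u)$ on that interval.

Let $\nu$ be the sum of four independent copies of $\sum_{x,j}\pm\pi/(2u_{x,j})$, with independent fair signs. The squares of the coefficients have bounded sum, so $\E\nu^2$ and $\E e^\nu$ are $O(1)$. Since $\cos(\pi u/2u_{x,j})$ vanishes at $u=u_{x,j}$,
\begin{equation}\label{eq:nu}
|\E e^{iu\nu}|\lesssim\min_{x:V_x>0}d_x(u)^4\qquad(u\ge u_0).
\end{equation}

Let $\nu'$ be an independent standard normal variable. Let $f$ and $\varphi$ be the distribution function and the characteristic function of $\nu+\nu'$. Decompose $U^{\otimes n}=\sum_pU_{[p]}$ with $\mathcal L(U_{[p]})=pU_{[p]}$, and put $w(p,q)=\Tr\rho_1U_{[q]}^\dagger U_{[p]}$. We have $U^{\otimes n}-W_\nu=\E_{\nu'}\sum_{p>\nu+\nu'}U_{[p]}$. Convexity and Fourier inversion give
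\begin{equation}\label{eq:inv}
\E a_\nu(\rho_1)\le\sum_{p,q}w(p,q)f(\min\{p,q\})=\tfrac12\Tr\rho_1+\frac1\pi\int_0^\infty\frac{\varphi(u)}u\Im\Sigma(u)\,du,
\end{equation}
where $\Sigma(u)=\sum_{p,q}w(p,q)e^{iu\min\{p,q\}}$. With $\chi(u)=U^\dagger e^{iu\sK}Ue^{-iu\sH}$, the generating function of $w$ is
\[
\mathcal R(u,z):=\sum_{p,q}w(p,q)e^{iup+z(p-q)}=\gamma^{-iu}\Tr\rho_1\big[e^{z\sH}\chi(u)e^{-z\sH}\big]^{\otimes n}.
\]
Now $\min\{p,q\}=p-(p-q)_+$, and for $\alpha>0$ the residue theorem gives
\[
e^{-iuy_+}-1=\frac1{2\pi i}\int_{\Re z=\alpha}\frac{-iu\,e^{zy}}{z(z+iu)}\,dz .
\]
It follows that
\begin{equation}\label{eq:contour}
|\Sigma(u)-\mathcal R(u,0)|\le\frac u{2\alpha}\sup_{\Re z=\alpha}|\mathcal R(u,z)| .
\end{equation}
When we bound $\mathcal R$ by \eqref{eq:dec}, the imaginary part of $z$ is harmless, because conjugation by a block-diagonal unitary preserves $\ell$.

\emph{The range $u\ge u_0$.} Take $\alpha=1/n$, and put $\ell=\ell(I-|\chi(u)|^2)=\min_{V_x>0}d_x(u)^2$. Then \eqref{eq:dec}, with $s=O(1/n)$, and \eqref{eq:contour} give $|\Sigma(u)|\lesssim(1+nu)e^{-cn\ell}$. By \eqref{eq:nu}, $|\varphi(u)|\lesssim\ell^2e^{-u^2/2}$. This range therefore contributes $O(1/n)$ to \eqref{eq:inv}.

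\emph{The range $u\le u_0$.} Direct differentiation gives
\[
\chi'(0)=i\sm,\qquad-\chi''(0)=\sm^2+[\sH,\sm]+|(I-UU^\dagger)\sK U|^2 .
\]
Since $\eta$ commutes with $\sH$, \eqref{eq:m} implies
\[
\chi(u)=\chi_0(u)+O(u^3+u/n),\qquad\chi_0(u):=\exp\big(iu(C-\eta+\zeta\sD/\sqrt n)-u^2\sV/2\big).
\]
For $0\le\alpha\le1$, this yields
\begin{equation}\label{eq:chi}
|e^{\alpha\sH}\chi(u)e^{-\alpha\sH}|^2\le1+O\big((u_0+\alpha)u^2+1/n\big)-u^2\sV,
\end{equation}
and $|\chi_0(u)|^2$ obeys the same bound. Fix $u_0$ and $\alpha>0$ small enough. Then \eqref{eq:dec} bounds the right side of \eqref{eq:contour} by $O(ue^{-cnu^2})$. Next replace $\chi$ by $\chi_0$ one site at a time, and apply \eqref{eq:dec} to each difference after rescaling the factor $\chi-\chi_0$. Finally use $\varphi(u)=1+O(u^2)$. Together these steps give
\[
\big|\varphi(u)\Sigma(u)-\Tr\rho_1e^{iu\mu-nu^2\av\sV/2}\big|\lesssim(u+nu^3)e^{-cnu^2},
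\]
where $\mu=\beta\sqrt{nV}-\kappa-n\av\eta+\zeta\sqrt n\av\sD$. This error contributes $O(n^{-1/2})$ to \eqref{eq:inv}.

The remaining integral involves only commuting observables. Take $\delta\le v_0/2$ in \eqref{eq:good}. The outcomes that violate \eqref{eq:good} have exponentially small weight, and the integrand is $O(n)$ on them. On the other outcomes $\av\sV\ge v_0/2$, so the integral can be extended to $(0,\infty)$ with exponentially small error. Writing $\Pi$ for the projection onto these outcomes, we obtain
\begin{equation}\label{eq:a}
\E a_\nu(\rho_1)\le\Tr\rho_1\Pi\,\Phi\Big(\frac\mu{\sqrt{n\av\sV}}\Big)+O(n^{-1/2}).
\end{equation}

\textbf{Step 6: Comparing the Gaussian terms.} Consider an outcome $\av\sD'=Vr$, $\av\sV=v\ge v_0/2$ that satisfies \eqref{eq:good}. Since $\eta\ge0$, for large $n$ we have $\mu/\sqrt n\le\beta\sqrt V+\zeta Vr-\kappa/\sqrt n$. Hence
\[
\Phi\Big(\frac\mu{\sqrt{nv}}\Big)\le\Phi(z_\zeta)-\frac{c\kappa}{\sqrt n},\qquad z_\zeta:=\frac{\beta\sqrt V+\zeta Vr}{\sqrt v}.
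\]
By \eqref{eq:lp}, $\beta(v-V(1+r))\ge0$.

If $\beta\le0$, take $\zeta=\beta/(2\sqrt V)$. Then $z_\zeta\le\beta$, because $\sqrt{1+r}\le1+r/2$.

If $\beta>0$, average the bounds obtained from the two values $\zeta_\pm=(\beta/2\pm1)/\sqrt V$. For small $r$,
\[
z_{\zeta_\pm}\le\frac{\beta+(\beta/2\pm1)r}{\sqrt{1+r}}=\beta\pm r+\Big(\frac\beta8\mp\frac12\Big)r^2+O(|r|^3).
\]
The average of the two numbers $\Phi(z_{\zeta_\pm})$ is thus at most $\Phi(\beta)-\frac38\beta\Phi'(\beta)r^2+O(|r|^3)$. This is at most $\Phi(\beta)$ if $\delta$ is small.

Recall that $\Phi(\beta)=1-\eps$. By \eqref{eq:b} and \eqref{eq:a}, in both cases $\rho_1$ contributes at most
\[
(1-\eps-c\kappa/\sqrt n)\Tr\rho_1+O(n^{-1/2})
\]
to the averaged bound \eqref{eq:lin}.

\medskip\textbf{Step 7: The part $\rho_0$.} If $\beta\ge0$, then $V=V_-$. Take $v_0=V/2$. Lemma~\ref{lem:typ}, applied to a multiple of $V-\overline\sV$, shows that $\Tr\rho_0$ is exponentially small. We use $W=0$ on this part.

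If $\beta<0$, let $\nu$ be normal with mean $\beta\sqrt{nV}/2$ and variance $nv_0$. For each value of $\nu$, use the better of $W_\nu$ and $W=0$. The contribution of $\rho_0$ is then at most $\E a_\nu(\rho_0)+\E\min\{\Tr\rho_0,b_\nu(\rho_0)\}$. By \eqref{eq:b}, the second expectation is at most $\Phi(\frac\beta2\sqrt{V/v_0})\Tr\rho_0+O(n^{-1/2})$.

For the first expectation, repeat Step~5 from \eqref{eq:inv} onward, absorbing the mean of $\nu$ into $\log\gamma$. Replace \eqref{eq:dec} by the trivial bound $e^{ns}$. The decay in both ranges of $u$ now comes from $\varphi(u)=e^{-(nv_0+1)u^2/2}$, which dominates the growth allowed by \eqref{eq:chi} when $u_0$ and $\alpha$ are small. Keeping the factor $e^{-nv_0u^2/2}$ in the main term gives
\[
\E a_\nu(\rho_0)\le\Tr\rho_0\,\Phi\Big(\frac{\mu-\beta\sqrt{nV}/2}{\sqrt{n(\av\sV+v_0)}}\Big)+O(n^{-1/2}).
\]
On the outcomes satisfying \eqref{eq:good} with $\delta$ small, the argument of $\Phi$ is at most $\frac\beta4\sqrt{V/(3v_0)}$. Choose $v_0$ small, depending only on $\beta$ and $V$. Then $\rho_0$ contributes at most $\frac12(1-\eps)\Tr\rho_0+O(n^{-1/2})$.

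Adding the contributions of $\rho_0$ and $\rho_1$ proves \eqref{eq:target}.
\end{proof}

\section{Position-based coding over multiple-access channels}\label{sec:mac}

Consider a channel $\N_{A_1\cdots A_K\to B}$. Sender $k$ shares $M_k$ copies of $\theta_{R_kA_k}$ with the receiver and encodes by position. Let $p_e$ be the error probability of the best simultaneous decoder. This scheme was studied in \cite{QWW17}. Its first-order rate region is known through Sen's joint typicality lemma \cite{Sen21,Wil26}. Here we give the analogue of Theorem~\ref{thm:oneshot}.

Let $\omega=\N(\bigotimes_k\theta_{R_kA_k})$. For nonempty $\mathcal J\subseteq[K]$, put $M_{\mathcal J}=\prod_{k\in\mathcal J}M_k$. Define
\[
\tilde e(t)=\min\Big\{\Tr(I-T)\omega:\ 0\le T\le I,\ \ \Tr_{R_{\mathcal J}}[\omega_{R_{\mathcal J}}T]\le\frac I{tM_{\mathcal J}}\ \text{ for all }\mathcal J\ne\emptyset\Big\}.
\]

\begin{theorem}
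For every $K$-sender channel, all shared states, and all message sizes,
\[
0\le p_e-\tilde e(1)\le12(3^K-1)\int_1^\infty\big[\tilde e(t)-\tilde e(1)\big]\frac{dt}{t^2}.
\]
\end{theorem}

\begin{proof}
We apply \eqref{eq:multi} with $m$ ranging over message tuples. For each $\mathcal J$, define $G_{\mathcal J}$ and $P_{\mathcal J}$ as in Section~\ref{sec:one}, with $(R,B,M)$ replaced by $(R_{\mathcal J},R_{\mathcal J^c}B,M_{\mathcal J})$. Let
\[
Q_{\mathcal J,m}(s)=\sum_{\mathbf r}|\mathbf r\rangle\langle\mathbf r|\otimes P_{\mathcal J}(s/p_{\mathbf r}).
\]
Here $P_{\mathcal J}$ acts on $B$ and on the reference systems selected by $m_{\mathcal J^c}$, while $\mathbf r$ labels the product eigenbasis of all other reference systems. If $m$ and $m'$ differ exactly on $\mathcal J$, let the $(m,m')$ block of $\mathsf G_1$ be $T_m^{1/2}Q_{\mathcal J,m}T_{m'}^{1/2}$.

For fixed $\mathcal J$, these blocks come from a positive matrix that is block diagonal in $m_{\mathcal J^c}$, by deleting the entries with $m_k=m_k'$ for each $k\in\mathcal J$. Each deletion subtracts a pinching, and so at most doubles the trace norm. Hence
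\[
\|\mathsf G_1\|_1\le\sum_{\mathcal J}2^{|\mathcal J|}\sum_m\Tr T_mQ_{\mathcal J,m}.
\]
The substitution $s=up_{\mathbf r}$ works as before and gives
\[
p_X\le3\sum_{\mathcal J}2^{|\mathcal J|-1}\int\Tr G_{\mathcal J}\min\{4,M_{\mathcal J}G_{\mathcal J}\}\,du\le12(3^K-1)\int_1^\infty\tilde e_X(t)\frac{dt}{t^2},
\]
where $\tilde e_X$ is defined like $\tilde e$, with $X$ in the objective. The second inequality uses the bound on $a(L)$ for each $\mathcal J$ separately.

The dual of $\tilde e(1)$ has one variable $\sigma_{\mathcal J}\ge0$ on $R_{\mathcal J^c}B$ for each $\mathcal J$. The test $\bar\Lambda$ of any decoder is feasible for $\tilde e(1)$. The last part of the proof of Theorem~\ref{thm:oneshot} therefore applies with $\tau=\sum_{\mathcal J}\omega_{R_{\mathcal J}}\otimes\sigma_{\mathcal J}$ and $b=\sum_{\mathcal J}\Tr\sigma_{\mathcal J}/M_{\mathcal J}$.
\end{proof}

\section{Conclusion}\label{sec:end}

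For finite-dimensional channels with positive dispersion, the third-order term of entanglement-assisted classical communication is at most $\frac12\log n$. When some optimal input is nonsingular, position-based coding with independent inputs attains this term. For such channels, entanglement across channel uses improves the code by only a bounded number of bits. The converse uses only the Matthews--Wehner bound, so it applies to non-signalling codes as well.

The logarithmic term remains open for general channels whose optimal inputs are all singular. It would also be interesting to identify the constant term, and to evaluate $\tilde e$ on tensor powers accurately enough to obtain third-order rate regions for several senders.

\appendix

\section{Proof of Lemma~\ref{lem:tri}}\label{app:tri}

\textbf{One block.} We first consider an arbitrary state $\omega$ and $\tau=\sum_j\mu_jq_j$, with eigenvalues $0<\mu_1<\mu_2<\cdots$. The constants in this part are absolute. Put $Q_j=\sum_{l\le j}q_l$ and $\Omega_j=\psi Q_j\psi$, so that $0=\Omega_0\le\Omega_1\le\dots\le\omega$. Define the self-adjoint map
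\[
\jmath(X)=\sum_jq_jX\log(\Omega_j/\mu_j).
\]
As before, we also write $\jmath$ for its outcome in the vector $\psi$. The kernel of $\Omega_j$ plays no role, because $\psi q_j\psi\le\Omega_j$. We claim that
\begin{equation}\label{eq:close}
\|e^{it\jmath}\psi-e^{it\imath}\psi\|_2\lesssim|t|,\qquad\text{and}\qquad\E|\jmath-\imath|\lesssim1\ \text{ for some coupling.}
\end{equation}

Consider the entire function $\Upsilon(z)=e^{-z\imath}e^{z\jmath}\psi=\sum_jq_j\psi\Omega_j^z\omega^{-z}$. For $\Re z=\frac12$ we have $\|\Omega_j^z\omega^{-z}\|\le1$, and so $\|\Upsilon(z)\|_2\le1$. For $z=-\frac14+it$,
\[
\|\Upsilon(z)\|_2^2=\sum_j\Tr\omega^{1/2}\Omega_j^{\bar z}(\Omega_j-\Omega_{j-1})\Omega_j^z .
\]
Integrate this against $dt/\cosh2\pi t$, using
\[
(ab)^{-1/4}\int\frac{(a/b)^{it}}{\cosh2\pi t}\,dt=\frac1{\sqrt a+\sqrt b}.
\]
The $j$th operator becomes the derivative of the square root at $\Omega_j$, on its support, in the direction $\Omega_j-\Omega_{j-1}$. By operator concavity, this is at most $\Omega_j^{1/2}-\Omega_{j-1}^{1/2}$. The sum telescopes, and so
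\[
\int\frac{\|\Upsilon(-\frac14+it)\|_2^2}{\cosh2\pi t}\,dt\le1 .
\]
Cauchy's formula for $e^{z^2}\Upsilon(z)$ on the strip $-\frac14\le\Re z\le\frac12$ now bounds $\Upsilon$ and $\Upsilon'$ on $|z|\le\frac18$. This proves the first claim in \eqref{eq:close}, which is trivial for $|t|>\frac18$. It also gives $|\E\jmath-\E\imath|=|\langle\psi,\Upsilon'(0)\rangle|\lesssim1$.

Let $\Lambda$ be an independent standard logistic variable. Operator monotonicity gives
\[
\Pr[\jmath+\Lambda>y]=\sum_j\Tr\psi q_j\psi\,\frac{\Omega_j}{\Omega_j+\mu_je^y}\le\sum_j\Tr\psi q_j\psi\,\frac\omega{\omega+\mu_je^y}=\Pr[\imath+\Lambda>y].
\]
The Wasserstein distance between two stochastically ordered variables is the difference of their means. Removing $\Lambda$ changes this distance by at most $2\E|\Lambda|$. This proves the second claim.

\bigskip\textbf{Four blocks.} Split the $n$ copies into four blocks of at least $\lfloor n/4\rfloor$ copies each, and absorb $\gamma$ into the first. Let $\imath_l$ and $\jmath_l$ belong to block $l$.

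Take any $X_l\in\{\imath_l,\jmath_l\}$ and $l\ne l'$. We claim that
\begin{equation}\label{eq:anti}
\sup_y\Pr[|X_l+X_{l'}-y|\le1]\lesssim n^{-1/2}.
\end{equation}
Couple $X_l$ with $\imath_l$ as in \eqref{eq:close}, independently across blocks, and let $s_l=|X_l-\imath_l|$. The event in \eqref{eq:anti} implies $|\imath_l+\imath_{l'}-y|\le1+2s_l$, or the same inequality with $s_{l'}$. Condition on block $l$ and apply \eqref{eq:be} to block $l'$. The first alternative then has probability $O((1+\E s_l)/\sqrt n)$, and the second is symmetric. This proves \eqref{eq:anti}. The bound persists when further independent variables are added.

For $\mathbf j=(j_1,\dots,j_4)$, let $q_{\mathbf j}$, $Q_{\mathbf j}$, and $\mu_{\mathbf j}$ be the products over the four blocks. Define
\[
Z_f=\sum_{\mathbf j}q_{\mathbf j}f_{\mathbf j},\qquad f_{\mathbf j}=f\big(\log(Q_{\mathbf j}\omega^{\otimes n}Q_{\mathbf j}/\mu_{\mathbf j})\big).
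\]
The identity $h(XX^\dagger)X=Xh(X^\dagger X)$, with $X=Q_{\mathbf j}\psi$, shows that $Z_f\psi=f(\jmath)\psi$, where $\jmath=\sum_l\jmath_l$. The operator $f_{\mathbf j}$ is supported in the range of $Q_{\mathbf j}$, on which $\tau_\gamma\le\mu_{\mathbf j}$. Therefore
\[
\|Z_f\tau_\gamma^{1/2}\|_2^2\le\sum_{\mathbf j}\mu_{\mathbf j}\Tr q_{\mathbf j}|f_{\mathbf j}|^2=\|\tau_\gamma^{1/2}Z_f\|_2^2=\E\big[|f(\jmath)|^2e^{-\jmath}\big].
\]
Together with \eqref{eq:anti}, this proves \eqref{eq:tri2}.

For \eqref{eq:tri1}, replace $\jmath_l$ by $\imath_l$ one block at a time. Each of the four differences has squared norm $\E\|v(X)\|_2^2$, where $X$ is the sum of the variables of the other three blocks and
\[
v(y)=\int\hat f(t)e^{ity}\big(e^{it\jmath_l}\psi_l-e^{it\imath_l}\psi_l\big)dt .
\]
Apply \eqref{eq:anti}, the Sobolev inequality on unit intervals, Plancherel's theorem, and \eqref{eq:close}, in this order:
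\[
\E\|v(X)\|_2^2\lesssim n^{-1/2}\int\big(\|v\|_2^2+\|v'\|_2^2\big)dy\lesssim n^{-1/2}\int(t^2+t^4)|\hat f(t)|^2dt .
\]
This proves \eqref{eq:tri1}.\qed

\section{Proof of Lemma~\ref{lem:struct}}\label{app:struct}

Let $H(\rho)=-\Tr\rho\log\rho$ and $S(\rho)=H(\rho)-H(\N^c(\rho))$. The function $S$ is the conditional entropy of $B$ given $E$, so it is concave and homogeneous. The mutual information of an input $\rho$ is $S(\rho)+H(\N(\rho))$.

By strict concavity of $H$, all capacity-achieving inputs have the same output $\sigma^*$. This state is invertible. Otherwise, mixing in an invertible input with weight $t$ would gain order $t\log(1/t)$ in output entropy and lose only $O(t)$ in $S$. First-order optimality and concavity of $S$ now give
\[
f(\rho):=S(\rho)-\Tr\N(\rho)\log\sigma^*\le C\qquad\text{for all states }\rho .
\]
Let $\xi_x^*$ maximize $f$ over the states on $A_x$, and call the maximum $C-\eta_x$.

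\emph{Invertibility.} Let $\Pi$ and $\Pi_E$ project onto the kernels of $\xi_x^*$ in $A_x$ and of $\N^c(\xi_x^*)$ in $E_x$. Perturbing the eigenvalues gives
\[
f(\xi_x^*+t\Pi)-f(\xi_x^*)=t\log(1/t)\Tr(I-\Pi_E)\N^c(\Pi)+O(t).
\]
By maximality, the trace vanishes. Since also $\Pi_EU_x(I-\Pi)=0$, we get $\Pi_EU_x=U_x\Pi$. Then (Irr) gives $\Pi=0$.

\emph{The Hessian.} For invertible $\xi$ on $A_x$ and Hermitian $X$, the integral representation of \cite{LR99} reads
\begin{gather*}
-S''(\xi)[X,X]=\int_0^\infty\frac{q_t(\xi,X)-q_t(\N^c(\xi),\N^c(X))}{1+t}\,dt,\\
q_t(\xi,X)=\max_Y\big\{2\Re\Tr Y^\dagger X-\Tr\xi(YY^\dagger+tY^\dagger Y)\big\}.
\end{gather*}
Let $Y_E$ be optimal in the second term. Substituting $Y=U_x^\dagger Y_EU_x$ in the first shows that the integrand is nonnegative. Suppose that the Hessian vanishes at $X$. Then the integrand vanishes at $t=1$, where $Y_E$ is Hermitian. So $Y$ is optimal and $\Tr\xi(U_x^\dagger Y_E^2U_x-Y^2)=0$, which means that $Y_EU_x=U_xY$. By (Irr), $Y$ is a scalar, and $X=\xi Y+Y\xi$ is a multiple of $\xi$. The kernel of the Hessian is thus exactly $\mathbb R\xi$. In particular, $\xi_x^*$ is unique.

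\emph{Part 1.} The gradient of $f$ at $\xi$ is the operator $\sm$ of the point $(\xi,\sigma^*)$. At $\xi_x^*$ it is a scalar, which equals $C-\eta_x$ by homogeneity. It follows that
\[
V_x=\big\|\big(\sK U-U\sH-(C-\eta_x)U\big)(\xi_x^*)^{1/2}\big\|_2^2=\Tr\xi_x^*\sV .
\]

\emph{Part 2.} Let $\rho$ achieve capacity, with diagonal blocks $p_x\rho_x$ for states $\rho_x$. Averaging over blockwise phases gives
\[
C=f(\rho)\le\sum_xp_xf(\rho_x)\le C-\sum_xp_x\eta_x .
\]
So $\rho_x=\xi_x^*$ whenever $p_x>0$, and $p\in\mathcal P$. Conversely, for $p\in\mathcal P$ the information density of the input $\bigoplus_xp_x\xi_x^*$ is a mixture, with weights $p_x$, of variables with mean $C$ and variance $V_x$.

\emph{Part 3.} Take $\sigma(t)$ proportional to $\exp(\log\sigma^*-tY)$. The normalizing factor is $1+O(t^2)$, so this changes $\sm$ by $t\N^\dagger(Y)+O(t^2)$. The $x$th block of $\sD-\N^\dagger(Y)$ is orthogonal to $\xi_x^*$. It is therefore the image of a traceless Hermitian operator $X_x$ under the Hessian. Take $\xi_x(t)=\xi_x^*+tX_x$.\qed

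\end{document}
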